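# A Necessary and Sufficient Condition for Uniqueness in Hamiltonian Systems of Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon control of a semilinear parabolic equation with self-adjoint principal part and unbounded control operator. The running cost has a Lipschitz gradient and is uniformly convex in the control. We find an integral condition on the two operators that holds if and only if, for all data in our class, solutions of the Hamiltonian system are determined by the initial state and co-state. The same condition is equivalent to the validity of a sufficient condition for optimality proposed by Gozzi and Tessitore. It does not follow from their hypotheses, and we give a counterexample to their uniqueness theorem in its abstract form. It does hold for Dirichlet control on every smooth bounded domain. For unconstrained Dirichlet control of a semilinear heat equation in dimension at most three, with the nonlinearity and its derivative Lipschitz, we deduce a bijection between optimal controls and reachable gradients of the value function.

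**Key words:** Dirichlet boundary control, Hamiltonian systems, backward uniqueness, Osgood condition, sufficient optimality conditions

**AMS Subject Classifications:** 49K20, 49K27, 49L20, 35K58

## 1 Introduction

Let $X$ and $U$ be Hilbert spaces. We are concerned with minimizing

$$J(t_0,x_0;\gamma)=\int_{t_0}^T L(t,x(t),\gamma(t))\,dt+\phi(x(T)) \tag{1.1}$$

over square integrable controls $\gamma$ with values in a closed convex set $U_0\subset U$, where

$$x'+Ax+F(x)=A^\beta B\gamma,\qquad x(t_0)=x_0. \tag{1.2}$$

Here $A$ is positive and self-adjoint with compact resolvent, $B$ is compact and $\frac12\le\beta<1$. Dirichlet boundary control requires $\beta>\frac34$. The infimum of (1.1) is the value function $v(t_0,x_0)$. With

$$H(t,x,p)=\sup_{\gamma\in U_0}\,[-\langle B\gamma,p\rangle-L(t,x,\gamma)],$$

an optimal trajectory and its co-state solve

$$\begin{cases}x'=-Ax-F(x)-A^\beta D_pH(t,x,A^\beta p),\\ p'=Ap+DF(x)^*p+D_xH(t,x,A^\beta p).\end{cases} \tag{1.3}$$

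Our aim is to decide when a solution of (1.3) is determined by

$$x(t_0)=x_0,\qquad p(t_0)=p_0. \tag{1.4}$$

If $p_0$ is a reachable gradient of $v$, that is, a limit of gradients at nearby points, then some solution of (1.3)–(1.4) is optimal. Uniqueness therefore turns (1.3)–(1.4) into a sufficient condition for optimality.

This approach was developed by Cannarsa and Frankowska [5], [6] for distributed control. Cannarsa and Tessitore [7] proved uniqueness for Neumann control, where the coupling is dominated by $A^{1/2}$ and the method of Lions and Malgrange [12] applies (see also [1]). Briani and Cardaliaguet [4] used the same method for mean field games. The work closest to ours is that of Gozzi and Tessitore [10]. Their Theorem 4.2 asserts uniqueness for $\frac34<\beta<1$ when $F=0$, $A^{-\beta}x_0\in D(A^{1/2})$, $p_0$ is a reachable gradient and $DH$ is Lipschitz. As we show in Corollary 5.2, that abstract statement is false.

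What decides the question is the behaviour of $C=B^*A^\beta$ on approximate eigenvectors of $A$. For $K>0$ and $\mu\ge1$ put

$$w_K(\mu)=1+\sup\big\{K|Cz|-|(A-\mu)z|\ :\ z\in D(A),\ |z|\le1\big\},$$

and consider the condition

$$\int_1^\infty\frac{d\mu}{w_K(\mu)^2}=\infty\qquad\text{for every }K>0. \tag{O}$$

We work with the class of data described in (2.2). In particular $F$ is Lipschitz, and $L$ has a Lipschitz gradient and is uniformly convex in $\gamma$. Our main result, Theorem 4.1, says that (O) is equivalent to each of the following, required for all such data:

- uniqueness for (1.3)–(1.4), with arbitrary $x_0,p_0\in X$;
- optimality of every solution whose initial co-state is a reachable gradient;
- differentiability of $v$ in $x$ exactly at the points with a unique optimal control.

For Dirichlet control we prove $w_K(\mu)\le c_K\sqrt\mu$, so (O) holds. This gives the conclusion sought in [10] for the equation that motivated it, now with nonlinear $F$ and control constraints. For the unconstrained semilinear heat equation in dimension at most three, the sufficient condition is also necessary, and $v$ is differentiable in $x$ at interior times along every optimal trajectory (Theorem 6.1). For distributed control, such differentiability is obtained in [9] assuming a unique minimizer and a growth condition.

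Several ideas are borrowed. The weighted identity in §4 goes back to [12]. Tarama [18] and Del Santo and Prizzi [8] choose the weight by solving an ordinary differential equation, under an Osgood condition on the time regularity of the coefficients. Building a counterexample by passing through infinitely many frequencies is due to Pliś [14] and Miller [13]. The estimate of $w_K$ in §6 uses Rellich's identity [16] in the manner of Hassell and Tao [11] and Barnett and Hassell [2]. To our knowledge, the criterion (O) and its application to Dirichlet control are new.

The assumptions are collected in §2, and §3 contains the necessary conditions. In §4 we state the main theorem and prove that (O) is sufficient. Its necessity is proved in §5, and §6 treats the Dirichlet problem.

## 2 Preliminaries

The spaces $X$ and $U$ are real and separable, and $T>0$ is fixed. We write $\|\cdot\|_2$ for $L^2$ norms in time and $c$ for constants that may change from line to line. On the operators we assume

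$$\begin{array}{ll}(i)& A=A^*,\ \langle Ax,x\rangle\ge\omega|x|^2\text{ with }\omega>0,\text{ and }D(A)\subset X\text{ is compact};\\ (ii)& \frac12\le\beta<1\text{ and }B\in\mathcal L(U;X)\text{ is compact}.\end{array} \tag{2.1}$$

Set $\sigma=\beta-\frac12$ and $C=B^*A^\beta$. The data $(F,L,\phi,U_0)$ are called *admissible* if

$$\begin{array}{ll}
(i)& F:X\to X\text{ is Lipschitz and Gâteaux differentiable, and}\\
& |(DF(x)-DF(y))^*p|\le K_F|x-y|\,|A^\beta p|\quad\text{for }x,y\in X,\ p\in D(A^\beta);\\
(ii)& L\in C([0,T]\times X\times U),\text{ and }L(t,\cdot,\cdot)\text{ has a Lipschitz gradient, uniformly in }t;\\
(iii)& L(t,x,\cdot)-\frac\kappa2|\cdot|^2\text{ is convex and }L\ge\lambda_0|\gamma|^2-\lambda_1,\text{ with }\kappa,\lambda_0>0;\\
(iv)& \phi(x)=\psi(A^{-\sigma}x),\text{ where }\psi\in C^1(X)\text{ is bounded below}\\ &\text{and }D\psi\text{ is bounded on bounded sets};\\
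(v)& U_0\subset U\text{ is nonempty, closed and convex}.
\end{array} \tag{2.2}$$

By (ii) and (iii), $|DL(t,x,\gamma)|\le c(1+|x|+|\gamma|)$. By (i) and density, $(x,p)\mapsto DF(x)^*p$ is continuous on $X\times X$.

**Remark 2.1** Condition (2.1) and the form of $\phi$ include the setting of [10]. We do not ask $F$ to be Fréchet differentiable, since on $L^2(\Omega)$ this excludes all non-affine superposition operators. Our regularity and convexity assumptions on $L$ are stronger than those of [10]. They imply the Lipschitz condition on $DH$ imposed there.

The spectral theorem gives

$$\|A^\alpha e^{-tA}\|\le t^{-\alpha}\quad(0\le\alpha\le1),\qquad\int_0^\infty|A^{1/2}e^{-tA}z|^2dt=\tfrac12|z|^2. \tag{2.3}$$

We also use maximal regularity [3]: the map $g\mapsto\int_a^te^{-(t-s)A}g(s)\,ds$ is bounded from $L^2(a,b;X)$ into

$$\mathcal W(a,b)=H^1(a,b;X)\cap L^2(a,b;D(A))\subset C([a,b];D(A^{1/2})).$$

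For $u\in\mathcal W(a,b)$, the function $|A^{1/2}u|^2$ is absolutely continuous with derivative $2\langle Au,u'\rangle$.

The *trajectory* of $(t_0,x_0,\gamma)$ is the solution $x\in L^2(t_0,T;X)$ of

$$x(t)=e^{-(t-t_0)A}x_0-\int_{t_0}^te^{-(t-s)A}F(x(s))\,ds+\int_{t_0}^tA^\beta e^{-(t-s)A}B\gamma(s)\,ds. \tag{2.4}$$

Controls and trajectories are extended by zero to $[0,t_0)$.

**Lemma 2.2** *Equation (2.4) has a unique solution, and $A^{-\sigma}x\in C([t_0,T];X)$. If $y$ is the trajectory of $(t_0,y_0,\eta)$, then*

$$\|x-y\|_2+\sup_t|A^{-\sigma}(x-y)|\le c\,(|x_0-y_0|+\|\gamma-\eta\|_2), \tag{2.5}$$

*and $\sup_t|x-y|\le c|x_0-y_0|$ when $\eta=\gamma$.*

*Let $x_n$ be the trajectory of $(t_n,y_n,\gamma_n)$, where $(t_n,y_n)\to(t_0,x_0)\in[0,T)\times X$ and $\gamma_n\rightharpoonup\gamma$ in $L^2(0,T;U)$. Then $x_n\to x$ in $L^2(0,T;X)$ and $A^{-\sigma}x_n(T)\to A^{-\sigma}x(T)$.*

**Proof:** Let $\Lambda\gamma$ be the last term of (2.4). By (2.3), Young's inequality and maximal regularity,

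$$\|\Lambda\gamma\|_2+\sup_t|A^{-\sigma}\Lambda\gamma|\le c\|B\|\,\|\gamma\|_2.$$

The first assertions follow from the contraction principle in $L^2$ with an exponential weight, and from Gronwall's lemma.

Since $B$ is compact, it is the norm limit of its projections onto finitely many eigenvectors of $A$. Hence $\Lambda:L^2\to L^2$ and $\gamma\mapsto(A^{-\sigma}\Lambda\gamma)(T)$ are norm limits of Hilbert–Schmidt operators, and so are compact. Subtracting the equations gives

$$|x_n(t)-x(t)|\le r_n(t)+c\int_0^t|x_n-x|\,ds,\qquad\|r_n\|_2\to0.$$

Thus $x_n\to x$ in $L^2$, and (2.4) then gives the convergence at $T$. ∎

The terminal cost is understood as $\psi(A^{-\sigma}x(T))$. The *co-state* of $(t_0,x_0,\gamma)$ is the solution $p\in C([t_0,T];X)$ of

$$p(t)=e^{-(T-t)A}p(T)+\int_t^Te^{-(s-t)A}\big[D_xL(s,x,\gamma)-DF(x)^*p\big]ds \tag{2.6}$$

with $p(T)=A^{-\sigma}D\psi(A^{-\sigma}x(T))$. By (2.3), $\sup|p|$ and $\|A^\beta p\|_2$ are bounded in terms of $|x_0|$ and $\|\gamma\|_2$. Every continuous solution of (2.6), whatever $p(T)\in X$, lies in $\mathcal W(t_0,\tau)$ for each $\tau<T$.

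For $r\in U$, let $\gamma^*(t,x,r)$ minimize $\langle r,\gamma\rangle+L(t,x,\gamma)$ over $U_0$. The variational inequality for this minimum and (2.2)(ii)–(iii) give

$$|\gamma^*(t,x,r)|\le c(1+|x|+|r|),\qquad|\gamma^*(t,x,r)-\gamma^*(t,y,r')|\le c(|x-y|+|r-r'|). \tag{2.7}$$

Moreover $D_pH=-B\gamma^*$ and $D_xH=-D_xL(t,x,\gamma^*)$, with $\gamma^*=\gamma^*(t,x,B^*p)$.

Accordingly, a *solution of (1.3)* is a pair $(x,p)$, with $p\in C([t_0,T];X)$, that satisfies (2.4) and (2.6) for a control $\gamma\in L^2(t_0,T;U)$ such that

$$\gamma(t)=\gamma^*(t,x(t),Cp(t))\quad\text{a.e.} \tag{2.8}$$

No terminal condition is imposed.

We denote by $D^*v(t_0,x_0)$ the set of *reachable gradients*. These are the weak limits of $D_xv(t_n,y_n)$, where $(t_n,y_n)\to(t_0,x_0)$ and $v(t_n,\cdot)$ is Fréchet differentiable at $y_n$. This set contains the set $D_x^*v$ of [10], in which $t_n=t_0$.

Finally we record some properties of $w_K$. For $|z|\le1$,

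$$|Cz|\le\|B\|\,|Az|^\beta\le\|B\|\big(|(A-\mu)z|^\beta+\mu^\beta\big).$$

Hence $1\le w_K(\mu)\le c_K\mu^\beta$. By its definition, $w_K$ is $1$-Lipschitz and

$$K|Cz|\le|(A-\mu)z|+(w_K(\mu)-1)|z|,\qquad z\in D(A). \tag{2.9}$$

## 3 Necessary Conditions

Throughout this section (2.1) and (2.2) are in force. Let $\mathcal P(t_0,x_0)$ be the set of values $p(t_0)$ of the co-states of optimal controls. The next theorem is of a known type, see [5], [6], [10]. We include a proof because our hypotheses are different.

**Theorem 3.1** *For every $(t_0,x_0)\in[0,T)\times X$ an optimal control exists. Moreover:*

*(i) the trajectory and co-state of every optimal control solve (1.3);*

*(ii) $v(t_0,\cdot)$ is Fréchet differentiable at $x_0$ if and only if $\mathcal P(t_0,x_0)$ is a singleton, and then $\mathcal P(t_0,x_0)=\{D_xv(t_0,x_0)\}$;*

*(iii) $\emptyset\ne D^*v(t_0,x_0)\subset\mathcal P(t_0,x_0)$.*

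We need two lemmas.

**Lemma 3.2** *Let $x,p$ be the trajectory and co-state of $(t_0,x_0,\gamma)$. Let $y$ be the trajectory of $(t_0,y_0,\eta)$, and put $\delta=y-x$. Then*

$$J(t_0,y_0;\eta)-J(t_0,x_0;\gamma)=\langle p(t_0),y_0-x_0\rangle+\int_{t_0}^T\langle Cp+D_\gamma L(t,x,\gamma),\eta-\gamma\rangle dt+R,$$

*where, with $a=A^{-\sigma}x(T)$ and $b=A^{-\sigma}y(T)$,*

$$|R|\le c\big(\|\delta\|_2^2+\|\eta-\gamma\|_2^2\big)+c\int_{t_0}^T\min\{|p||\delta|,\,|A^\beta p||\delta|^2\}\,dt+|\psi(b)-\psi(a)-\langle D\psi(a),b-a\rangle|.$$

**Proof:** Integrating by parts on each eigenvector of $A$ and summing, we obtain from (2.4) and (2.6)

$$\langle D\psi(a),b-a\rangle+\int\langle D_xL,\delta\rangle=\langle p(t_0),y_0-x_0\rangle+\int\langle Cp,\eta-\gamma\rangle-\int\langle p,F(y)-F(x)-DF(x)\delta\rangle.$$

The last integrand equals $\int_0^1\langle(DF(x+s\delta)-DF(x))^*p,\delta\rangle ds$, which is estimated by (2.2)(i). It remains to expand $L$ and $\psi$ to first order. ∎

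**Lemma 3.3** *Let $(t_n,y_n)\to(t_0,x_0)\in[0,T)\times X$, and let $J(t_n,y_n;\gamma_n)-v(t_n,y_n)\to0$. Along a subsequence, $\gamma_n$ converges in $L^2(0,T;U)$ to a control $\gamma$ that is optimal for $(t_0,x_0)$, and the co-states satisfy $p_n(t_n)\to p(t_0)$.*

**Proof:** By coercivity and comparison with a constant control, $\gamma_n$ is bounded. Pass to a weak limit $\gamma$. It vanishes on $[0,t_0)$ and takes values in $U_0$ a.e. on $(t_0,T)$. By uniform convexity,

$$L(t,x_n,\gamma_n)\ge L(t,x_n,\gamma)+\langle D_\gamma L(t,x_n,\gamma),\gamma_n-\gamma\rangle+\tfrac\kappa2|\gamma_n-\gamma|^2.$$

Integrate over $[t_n,T]$. By Lemma 2.2, $D_\gamma L(t,x_n,\gamma)$ converges strongly in $L^2$, and we get

$$J(t_n,y_n;\gamma_n)\ge J(t_0,x_0;\gamma)+\tfrac\kappa2\|\gamma_n-\gamma\|_2^2+o(1).$$

For every $U_0$-valued $\eta\in L^2(0,T;U)$, the left side is at most $J(t_n,y_n;\eta)+o(1)=J(t_0,x_0;\eta)+o(1)$. Thus $\gamma$ is optimal, and taking $\eta=\gamma$ on $[t_0,T]$ gives strong convergence.

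Now solve (2.6) on all of $[0,T]$ with the extended trajectories and controls. The terminal values converge, and so does $D_xL(t,x_n,\gamma_n)$ in $L^2$. The functions $(DF(x_n)-DF(x))^*p$ are bounded and tend to zero in measure. Gronwall's lemma gives $p_n\to p$ uniformly. ∎

**Proof of Theorem 3.1:** Existence follows from Lemma 3.3 applied to a minimizing sequence.

**Step I** Let $\gamma$ be optimal and let $\eta$ be another control. Apply Lemma 3.2 with $y_0=x_0$ to $\gamma+\varepsilon(\eta-\gamma)$. By (2.5), $\|\delta\|_2+|b-a|\le c\varepsilon$. For any $N>0$, the integral in the estimate of $R$ is at most

$$cN\varepsilon^2+c\varepsilon\,\big(\operatorname{meas}\{|A^\beta p|>N\}\big)^{1/2}.$$

Hence $R=o(\varepsilon)$, and $\int\langle Cp+D_\gamma L,\eta-\gamma\rangle dt\ge0$. Since $U_0$ is separable, the corresponding pointwise inequality holds for a.e. $t$. By convexity this is (2.8), which proves (i).

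**Step II** Taking $\eta=\gamma$ in Lemma 3.2, we find for every $p_0\in\mathcal P(t_0,x_0)$

$$v(t_0,y_0)\le v(t_0,x_0)+\langle p_0,y_0-x_0\rangle+o(|y_0-x_0|). \tag{3.1}$$

So $p_0=D_xv(t_0,x_0)$ whenever this derivative exists.

Conversely, let $\mathcal P(t_0,x_0)=\{p_0\}$, let $y_n\to x_0$, and let $\gamma_n$ be optimal for $(t_0,y_n)$. Pass to a subsequence as in Lemma 3.3, so that $p_n(t_0)\to p_0$. Lemma 3.2, based at $(y_n,\gamma_n)$, gives

$$v(t_0,x_0)\le J(t_0,x_0;\gamma_n)=v(t_0,y_n)+\langle p_n(t_0),x_0-y_n\rangle+R_n.$$

Here $R_n=o(|y_n-x_0|)$. Indeed, $\sup|\delta|\le c|y_n-x_0|$, the norms $\|A^\beta p_n\|_2$ are bounded, and the two arguments of $\psi$ tend to the same limit. Since the sequence $y_n$ was arbitrary, this and (3.1) prove (ii).

**Step III** The inclusion in (iii) follows from (ii) and Lemma 3.3. Optimal controls are bounded in $L^2$ for bounded $x_0$, so $v(t_0,\cdot)$ is locally Lipschitz by (2.5). By Preiss's theorem [15], a locally Lipschitz function on a Hilbert space is Fréchet differentiable on a dense set. Bounded sequences of gradients have weak limit points, so $D^*v(t_0,x_0)\ne\emptyset$. ∎

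We close this section with a regularity property of all solutions, optimal or not.

**Lemma 3.4** *If $(x,p)$ solves (1.3) and $\tau<T$, then $\gamma$ and $A^\beta p$ are essentially bounded on $[t_0,\tau]$, and $x\in C([t_0,\tau];X)$.*

**Proof:** Let $h=1+|x|+|\gamma|+|p|\in L^2(t_0,T)$. For $t\le\tau<\tau'\le T$, equations (2.4) and (2.6) give

$$|x(t)|+|A^\beta p(t)|\le c_{\tau,\tau'}+c\int_{t_0}^{\tau'}|t-s|^{-\beta}h(s)\,ds.$$

By (2.7), $h\le c(1+|x|+|A^\beta p|)$. Young's inequality therefore shows that $h\in L^r(t_0,\tau')$ implies $h\in L^{r_1}(t_0,\tau)$, where $1/r_1=\max\{0,\,1/r-(1-\beta)/2\}$. After finitely many steps on nested intervals, $h$ is bounded on every $[t_0,\tau]$ with $\tau<T$. The displayed inequality then bounds $A^\beta p$, and (2.4) gives the continuity of $x$. ∎

## 4 Sufficient Conditions

We can now state the main result.

**Theorem 4.1** *Assume (2.1). The following are equivalent.*

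*(a) Condition (O) holds.*

*(b) For all admissible data, all $(t_0,x_0)\in[0,T)\times X$ and all $p_0\in X$, problem (1.3)–(1.4) has at most one solution.*

*(c) For all admissible data, all $(t_0,x_0)\in[0,T)\times X$ and all $p_0\in D^*v(t_0,x_0)$, the control of every solution of (1.3)–(1.4) is optimal.*

*(d) For all admissible data and all $(t_0,x_0)\in[0,T)\times X$, the function $v(t_0,\cdot)$ is Fréchet differentiable at $x_0$ if and only if there is exactly one optimal control.*

*If (O) holds and $p_0\in D^*v(t_0,x_0)$, then (1.3)–(1.4) has exactly one solution. If (O) fails, each of (b), (c), (d) fails already with $F=0$ and $U_0=U$.*

The sufficiency of (O) rests on the following weighted estimate.

**Lemma 4.2** *Assume (O), and let $K>0$, $m\ge1$ and $t_0<\tau$. There is a continuous function $\mu\ge m$ on $[t_0,\tau]$ such that, with $W(t)=\exp\int_t^\tau\mu$,*

$$\frac{K^2}2\big\|W(|q|+|Cq|)\big\|_2^2+m|q(\tau)|^2\le\big\|W(q'-Aq)\big\|_2^2+|A^{1/2}q(\tau)|^2 \tag{4.1}$$

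*for every $q\in\mathcal W(t_0,\tau)$ with $q(t_0)=0$.*

**Proof:** Solve, backwards from $\tau$,

$$\mu'=-(1+K)^2w_K(\mu)^2,\qquad\mu(\tau)=m.$$

The right side is locally Lipschitz, and (O) excludes blow-up in finite time. So $\mu$ exists on $[t_0,\tau]$, and $\mu\ge m$.

Put $z=Wq$. Then $W(q'-Aq)=z'-(A-\mu)z$, and

$$\frac d{dt}\big(|A^{1/2}z|^2-\mu|z|^2\big)=2\langle z',(A-\mu)z\rangle-\mu'|z|^2.$$

Expanding the square and using $z(t_0)=0$, we obtain

$$\|W(q'-Aq)\|_2^2=\int_{t_0}^\tau\Big(|z'|^2+|(A-\mu)z|^2+(1+K)^2w_K(\mu)^2|z|^2\Big)dt+m|q(\tau)|^2-|A^{1/2}q(\tau)|^2.$$

By (2.9), $K(|z|+|Cz|)\le|(A-\mu)z|+(1+K)w_K(\mu)|z|$. Squaring this inequality gives (4.1). ∎

**Proof of Theorem 4.1, first part:** We show that (a) implies (b), and that (b) implies (c) and (d).

**Step I** Let $(x_1,p_1)$ and $(x_2,p_2)$ solve (1.3)–(1.4), with controls $\gamma_1,\gamma_2$. Set $\delta=x_1-x_2$ and $q=p_1-p_2$, and fix $\tau\in(t_0,T)$. Then $q\in\mathcal W(t_0,\tau)$, $q(t_0)=0$, and

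$$q'-Aq=(DF(x_1)-DF(x_2))^*p_1+DF(x_2)^*q-D_xL(t,x_1,\gamma_1)+D_xL(t,x_2,\gamma_2).$$

By (2.2), (2.7) and Lemma 3.4, there is $M>0$ such that, a.e. on $(t_0,\tau)$,

$$|q'-Aq|+|\gamma_1-\gamma_2|+|F(x_1)-F(x_2)|\le M(|\delta|+|q|+|Cq|). \tag{4.2}$$

Take $K=3M$ and let $W$ be given by Lemma 4.2. For $s\le t$ we have $W(t)\le e^{-m(t-s)}W(s)$. Hence (2.4) and (4.2) give

$$W(t)|\delta(t)|\le c\int_{t_0}^t\frac{e^{-m(t-s)}}{(t-s)^\beta}\,W(s)\big(|\delta|+|q|+|Cq|\big)(s)\,ds,$$

with $c$ independent of $m$. The kernel has $L^1$ norm $O(m^{\beta-1})$. For large $m$, Young's inequality therefore yields

$$\|W\delta\|_2\le\|W(|q|+|Cq|)\|_2, \tag{4.3}$$

where the norms are taken over $(t_0,\tau)$. By (4.2),

$$\|W(q'-Aq)\|_2^2\le4M^2\|W(|q|+|Cq|)\|_2^2.$$

Since $K^2/2>4M^2$, estimate (4.1) leaves

$$m|q(\tau)|^2\le|A^{1/2}q(\tau)|^2\qquad\text{for all large }m.$$

Thus $q(\tau)=0$. As $\tau$ was arbitrary, $q=0$, and then $\delta=0$ by (4.3). This proves (b).

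**Step II** Assume (b). If $p_0\in D^*v(t_0,x_0)$, Theorem 3.1 provides a solution of (1.3)–(1.4) whose control is optimal. It is the only solution, which proves (c) and the existence statement. Also, distinct optimal controls have distinct initial co-states. So $\mathcal P(t_0,x_0)$ is a singleton exactly when the optimal control is unique, and (d) follows from Theorem 3.1(ii). ∎

**Remark 4.3** Suppose $|Cz|\le c|A^{1/2}z|$, as in the Neumann problem of [7]. For $|z|\le1$ we have $|A^{1/2}z|^2\le\mu+|(A-\mu)z|$. It follows that $w_K(\mu)\le c_K\sqrt\mu$, so (O) holds.

## 5 Necessity of the Condition

When (O) fails, the co-state can leave zero by descending through infinitely many frequencies in finite time.

**Lemma 5.1** *Assume (2.1) and suppose that (O) fails. Then there are $t_*\in(0,T)$, a function $q\in C([0,T];D(A))\cap C^1([0,T];X)$ and a bounded family $G(t)\in\mathcal L(U;X)$ such that*

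$$q'=Aq+G(t)Cq,\qquad q=0\text{ on }[0,t_*],\qquad Cq\ne0\text{ on }(t_*,T],$$

*and $(t,x)\mapsto G(t)^*x$ is continuous.*

**Proof:** Choose $K$ such that $w=w_K$ satisfies $\int_1^\infty w^{-2}<\infty$. Since $w$ is Lipschitz, $w(\mu)\to\infty$. Choose $\mu_1$ so large that $\frac92\int_{\mu_1}^\infty w^{-2}<T$ and, for all $\mu\ge\mu_1$,

$$w(\mu)\le\mu,\qquad2+K\|B\|\,w(\mu)^\beta\le\tfrac12w(\mu).$$

**Step I** Define $w_j=w(\mu_j)$ and $\mu_{j+1}=\mu_j+w_j/2$. Then $\mu_j\to\infty$, and $w_j/2\le w\le3w_j/2$ on $[\mu_j,\mu_{j+1}]$. The integral of $w^{-2}$ over this interval is at least $2/(9w_j)$, so $\sum_j1/w_j<T$. Put $t_1=T$ and $t_{j+1}=t_j-1/w_j$. Then $t_j\downarrow t_*>0$.

Pick $\tilde z_j\in D(A)$ with $|\tilde z_j|\le1$ and $K|C\tilde z_j|-|(A-\mu_j)\tilde z_j|\ge w_j-2$. Let $z_j$ be its spectral projection onto the eigenvalues greater than $w_j$. Then $|C(\tilde z_j-z_j)|\le\|B\|w_j^\beta$, and so

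$$|z_j|\le1,\qquad K|Cz_j|\ge|(A-\mu_j)z_j|+\tfrac12w_j. \tag{5.1}$$

In particular $|Az_j|\le\mu_j+K\|B\||Az_j|^\beta$, which gives $|Az_j|\le c\mu_j$. Changing signs successively, we arrange that

$$\langle Cz_j,Cz_{j+1}\rangle\ge0. \tag{5.2}$$

**Step II** On $[t_{j+1},t_j]$ put $s=w_j(t_j-t)$ and $a=3s^2-2s^3$, and define

$$z=(1-a)z_j+az_{j+1},\qquad\mu=(1-a)\mu_j+a\mu_{j+1},\qquad S=K(1-a)|Cz_j|+Ka|Cz_{j+1}|.$$

Then $z\in C^1((t_*,T];D(A))$ and $|z'|\le3w_j$. By (5.1) and $w_{j+1}\ge w_j/2$,

$$S\ge(1-a)|(A-\mu_j)z_j|+a|(A-\mu_{j+1})z_{j+1}|+\tfrac14w_j.$$

Hence $S\ge w_j/4$ and $|(A-\mu)z|\le S+w_j/4$. By (5.2), $S\le\sqrt2K|Cz|$. Therefore $Cz\ne0$ and

$$|z'-(A-\mu)z|\le S+\tfrac{13}4w_j\le14S\le20K|Cz|.$$

Set $q(t)=\exp(-\int_t^T\mu)\,z(t)$ and $g=q'-Aq$. We have shown that $|g|\le20K|Cq|$.

For $t\in[t_{j+1},t_j]$ we have $\int_t^T\mu\ge\sum_{i<j}\mu_i/w_i\ge j-1$, while $\mu_{j+1}\le(3/2)^j\mu_1$. Thus $|Aq(t)|\le c\,(3/(2e))^j$. It follows that $Aq$ and $q'$ tend to zero as $t\downarrow t_*$, so the extension of $q$ by zero has the stated regularity.

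**Step III** Define $G(t)=0$ for $t\le t_*$, and

$$G(t)u=\frac{\langle Cq(t),u\rangle}{|Cq(t)|^2}\,g(t)\qquad\text{for }t>t_*.$$

Then $GCq=g$ and $\|G\|\le20K$, and $G$ is norm continuous on $(t_*,T]$. On $[t_{j+1},t_j]$ the vector $g(t)$ involves only eigenvalues greater than $w_j/2$. Hence $G(t)^*x\to0$ as $t\downarrow t_*$, for every $x\in X$. ∎

**Proof of Theorem 4.1, second part:** Suppose (O) fails, and let $q$ and $G$ be as in Lemma 5.1. We take $F=0$, $U_0=U$ and initial time $0$.

**Step I** We construct the running cost. Let $g_0=\sup\|G\|$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[9,\infty)$. For $0<\varepsilon\le1$ set

$$\begin{aligned}L(t,x,\gamma)={}&\tfrac12|\gamma|^2+\tfrac12|G(t)^*x|^2+\chi(|x|^2)\,\chi(\varepsilon^2|\gamma|^2)\,\langle\gamma,G(t)^*x\rangle\\&+4g_0\big[(|x|-1)_+^2+(|\gamma|-1)_+^2\big].\end{aligned} \tag{5.3}$$

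The third term is bounded together with its first and second derivatives in $(x,\gamma)$, and its Hessian in $\gamma$ has norm $O(\varepsilon)$. The bracket is a sum of squared distances to unit balls, so it is convex with Lipschitz gradient. Thus (2.2)(ii)–(iii) hold for small $\varepsilon$.

Where the product of the cutoffs differs from $1$, the number $r=\max\{|x|,|\gamma|\}$ exceeds $2$. There $|\langle\gamma,G^*x\rangle|\le g_0r^2\le4g_0(r-1)^2$. Consequently

$$L(t,x,\gamma)\ge\tfrac12|\gamma+G(t)^*x|^2,\quad\text{with equality if }|x|,|\gamma|\le1. \tag{5.4}$$

**Step II** Let $\bar x\in C([0,T];X)$ be the mild solution of

$$\bar x'+A\bar x=A^\beta B(-G^*\bar x-Cq),\qquad\bar x(0)=0.$$

It exists by the contraction principle, since $\beta<1$. Put $\bar\gamma=-G^*\bar x-Cq$. This control is continuous. It is not zero, since otherwise $\bar x=0$ and $Cq=0$.

For small $|s|$, (5.4) gives, along $(s\bar x,s\bar\gamma)$,

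$$D_\gamma L=-sCq,\qquad D_xL=-sGCq.$$

Hence $(s\bar x,sq)$ solves (1.3) with control $s\bar\gamma$ and zero initial data. So (b) fails.

**Step III** Take $\phi=0$. Then $J\ge0$, and the zero control gives

$$0\le v(0,x_0)\le c|x_0|^2\qquad(|x_0|\le1). \tag{5.5}$$

Thus $v(0,0)=0$ and $D_xv(0,0)=0$, so $0\in D^*v(0,0)$. However, with $E=\|Cq\|_2^2>0$, the cost of $s\bar\gamma$ is $s^2E/2>0$ for small $s\ne0$. So (c) fails.

**Step IV** Now take

$$\phi(x)=-\chi(\ell(x)^2)\,\frac{\ell(x)^2}{2E},\qquad\ell(x)=\langle A^\sigma q(T),A^{-\sigma}x\rangle.$$

This satisfies (2.2)(iv). For any $x_0$ and any control $\gamma$, integration by parts and $q(0)=0$ give

$$\ell(x(T))=\int_0^T\langle Cq,\gamma+G^*x\rangle dt.$$

By (5.4) and the Cauchy–Schwarz inequality, $J\ge0$. Since $\phi\le0$, (5.5) still holds, and $v(0,\cdot)$ is differentiable at $0$. For the control $s\bar\gamma$ from $x_0=0$ we have $\ell(x(T))=-sE$. Hence $J(0,0;s\bar\gamma)=0$ for all small $|s|$. All these controls are optimal, so (d) fails. ∎

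**Corollary 5.2** *For every $\beta\in(\frac34,1)$ there are data that satisfy all the hypotheses of [10, Theorem 4.2] and for which its uniqueness assertion is false.*

**Proof:** Take $X=U=L^2(0,\pi)$ and $A=-d^2/d\xi^2$ with Dirichlet conditions. Let $B=A^{-\rho}$, where $\rho>0$ and $b=\beta-\rho>\frac12$. Then $C=A^b$. Testing with the eigenvector whose eigenvalue $k^2$ satisfies $(k-1)^2<\mu\le k^2$ gives $w_K(\mu)\ge K\mu^b-2\sqrt\mu$. So (O) fails.

Take $F=0$, $\phi=0$ and $L$ as in (5.3). Then $|D_xL|\le c(1+|x|)$, and

$$L(t,x,\gamma)-L(t,x,0)\ge\tfrac12|\gamma|^2-c.$$

In this example $Cq(t)$ also involves only eigenvalues that tend to infinity as $t\downarrow t_*$. So $G$ is strongly continuous, and $DL$ is jointly continuous. Together with (2.2) and (2.7), this verifies hypotheses (2.2), (2.18) and (3.1) of [10] and the Lipschitz condition on $DH$.

By (5.5), $0\in D_x^*v(0,0)$. For small $|s|$, the pairs $(sA^{-\beta}\bar x,sq)$ solve system (4.2) of [10] with zero initial data. Both components lie in $\mathcal W(0,T)$, which is the class considered there. ∎

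**Remark 5.3** The proof in [10] uses, in its (4.7)–(4.8), the inequality $|A^\beta z|\le\varepsilon|A^\eta z|+c\varepsilon^{-1}|z|$ with $\eta\le1$. For small $\varepsilon$ the correct constant is of order $\varepsilon^{-\beta/(\eta-\beta)}$, which is larger when $\beta>\frac12$. Our counterexample has a term that couples $x$ and $\gamma$. We do not claim that (O) is necessary within the smaller class of costs $L_1(t,x)+L_2(t,\gamma)$.

## 6 Dirichlet Boundary Control

Let $\Omega\subset\mathbb R^n$ be bounded and open with smooth boundary, and consider

$$\begin{cases}\partial_tx=\Delta x-f(x)&\text{in }(t_0,T)\times\Omega,\\ x=\gamma&\text{on }(t_0,T)\times\partial\Omega,\\ x(t_0)=x_0&\text{in }\Omega.\end{cases} \tag{6.1}$$

Take $X=L^2(\Omega)$, $U=L^2(\partial\Omega)$ and $A=-\Delta$ on $H^2\cap H_0^1$. Let $\frac34<\beta<1$ and $B=A^{1-\beta}\mathbf D$, where $\mathbf D$ is the harmonic extension. It is standard [3] that $\mathbf D$ is bounded from $U$ into $D(A^\alpha)$ for $\alpha<\frac14$, and that $Cz=-\partial_\nu z$ on $D(A)$. Thus (2.1) holds.

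Suppose $f$ and $f'$ are Lipschitz. Then $F(x)=f(x(\cdot))$ satisfies (2.2)(i) if $n\le3$, because $D(A^\beta)\subset H^{2\beta}(\Omega)\subset L^\infty(\Omega)$. For affine $f$ it does so in every dimension.

**Theorem 6.1** *Let $A$ and $B$ be as above.*

*(i) In every dimension, $w_K(\mu)\le c_K\sqrt\mu$. Hence statements (b), (c) and (d) of Theorem 4.1 hold.*

*(ii) Consider (6.1), with $f$ and $f'$ Lipschitz, and with $n\le3$ or $f$ affine. Let $L$ and $\phi$ satisfy (2.2), let $U_0=U$, and let $(t_0,x_0)\in[0,T)\times X$. Then solving (1.3)–(1.4) defines a bijection from $D^*v(t_0,x_0)$ onto the set of optimal controls.*

*Moreover, let $\bar\gamma$ be optimal, with trajectory $\bar x$ and co-state $\bar p$. For every $s\in(t_0,T)$, its restriction is the only optimal control for $(s,\bar x(s))$, and $v(s,\cdot)$ is Fréchet differentiable at $\bar x(s)$ with gradient $\bar p(s)$.*

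**Proof:**

**Step I** Let $V$ be a smooth vector field on $\overline\Omega$ with $V=\nu$ on $\partial\Omega$. For $z\in D(A)$, multiplying $\Delta z$ by $V\cdot\nabla z$ and integrating by parts gives Rellich's identity

$$\int_{\partial\Omega}|\partial_\nu z|^2=\int_\Omega\Big(2(V\cdot\nabla z)\Delta z+2\,DV\nabla z\cdot\nabla z-(\operatorname{div}V)|\nabla z|^2\Big).$$

Write $\Delta z=-(A-\mu)z-\mu z$, and note that $-2\int_\Omega(V\cdot\nabla z)z=\int_\Omega(\operatorname{div}V)z^2$. Let $|z|\le1$ and $d=|(A-\mu)z|$. Since $|\nabla z|^2\le\mu+d$, we obtain

$$|Cz|^2\le c\big(d\sqrt{\mu+d}+\mu+d\big).$$

By Young's inequality, $K^2|Cz|^2\le d^2+c_K\mu$ for $\mu\ge1$. Hence $K|Cz|-d\le\sqrt{c_K\mu}$, which proves (i).

**Step II** Let $\bar\gamma$ be optimal and let $s\in(t_0,T)$. By Lemma 3.4, $\bar x\in C([t_0,T);X)$. Since the cost is additive in time, the restriction of $\bar\gamma$ is optimal for $(s,\bar x(s))$.

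Let $\eta$ be any optimal control for $(s,\bar x(s))$. The control $\tilde\gamma$ that equals $\bar\gamma$ before $s$ and $\eta$ after $s$ is optimal for $(t_0,x_0)$. Let $\tilde p$ be its co-state. On $(t_0,s)$ the two trajectories and the two controls agree. Since $U_0=U$, (2.8) gives

$$C\tilde p=-D_\gamma L(t,\bar x,\bar\gamma)=C\bar p\quad\text{a.e. on }(t_0,s).$$

So $q=\tilde p-\bar p\in\mathcal W(t_0,s)$ satisfies

$$\partial_tq+\Delta q=f'(\bar x)q\quad\text{in }(t_0,s)\times\Omega,\qquad q=\partial_\nu q=0\quad\text{on }(t_0,s)\times\partial\Omega.$$

We use the following case of the unique continuation theorem in [17, Theorem 1.1]. Let $I$ be an interval, $\mathcal O$ a connected open set and $a$ a bounded function. If $u\in L^2(I;H^2_{\rm loc}(\mathcal O))$ solves $\partial_tu-\Delta u+au=0$ and vanishes on $I\times\mathcal O'$ for some nonempty open $\mathcal O'\subset\mathcal O$, then $u=0$.

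Extend $q$ by zero to a ball containing $\overline\Omega$ and reverse time. Since both traces of $q$ vanish, the theorem applies and gives $q=0$ on $[t_0,s]$. In particular $\tilde p(t_0)=\bar p(t_0)$. By (i) and Theorem 4.1(b), $\tilde\gamma=\bar\gamma$.

Thus the optimal control for $(s,\bar x(s))$ is unique. By Theorem 3.1(ii), $D_xv(s,\bar x(s))$ exists and equals $\bar p(s)$.

**Step III** As $s\downarrow t_0$, we have $\bar x(s)\to x_0$ and $\bar p(s)\to\bar p(t_0)$. Hence $\bar p(t_0)\in D^*v(t_0,x_0)$. Together with Theorem 3.1(iii), this shows that $D^*v(t_0,x_0)=\mathcal P(t_0,x_0)$. By Theorem 4.1(b), the map $\bar\gamma\mapsto\bar p(t_0)$ is a bijection from the optimal controls onto this set. ∎

**Remark 6.2** In the uniqueness proof, the inequality in (2.2)(i) serves only to bound $(DF(x_1)-DF(x_2))^*p_1$ in (4.2). So for (6.1) with $f$ and $f'$ Lipschitz, in any dimension, two solutions of (1.3)–(1.4) coincide provided one of the co-states is bounded on $[t_0,\tau]\times\Omega$ for every $\tau<T$.
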